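\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Smoothing Quadratic Multi-Leader-Follower Games\\ with Coupled Followers: Sharp Rates and Exact Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herty, Steffensen, and Th\"unen showed that accumulation points of smoothed equilibria solve a quadratic multi-leader-follower game whose follower has a diagonal Hessian and lower bounds.
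We allow any positive definite follower matrix and any strictly feasible polyhedral constraints, so that the leaders' problems may be nonconvex.
For every sufficiently small smoothing parameter $\eps$, one convex program turns each smoothed Nash equilibrium into an exact one.
The distance between the two is $o(\sqrt\eps)$ for closed convex strategy sets.
Under a constraint qualification on these sets we determine the worst-case order for each smoothing function; it is $\eps^{2/3}$ for the smooth minimum function.
Both estimates are sharp.
Finally, we characterize the objectives for which uniqueness of smoothed equilibria and S-stationarity of their limits hold for all leader data, and for these we also treat games without a potential.

\medskip\noindent{\bf Keywords:} Multi-Leader-Follower Games, Nash Equilibria, Smoothing, Error Bounds

\medskip\noindent{\bf AMS-MSC2020:} 91A65, 91A10, 90C33, 90C31
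\end{abstract}

\section{Introduction and Background}

In a multi-leader-follower game (MLFG), several leaders play a Nash game while anticipating the reaction of one or more followers.
Inequality constraints make this reaction nonsmooth, and the leaders' objectives are then in general neither differentiable nor convex.
A common remedy is to smooth the followers' complementarity conditions with a parameter $\eps>0$.
This raises the question of what an equilibrium of the smoothed game says about the original one.

Existence results go back to Sherali \cite{Sherali}.
Pang and Fukushima \cite{PF} show that equilibria may fail to exist, and Kulkarni and Shanbhag \cite{KS} obtain existence from a potential.
Hu and Fukushima \cite{HF} analyze quadratic games with an equality constrained follower.

Our starting point is the work of Herty, Steffensen, and Th\"unen \cite{HST}.
Their follower has a diagonal Hessian and lower bounds, and its response $y$ enters every leader's objective through the same term $a^\top y$ with $a\ge0$.
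They prove that the smoothed game has a unique equilibrium, that accumulation points as $\eps\to0$ are Nash equilibria, and that limits are S-stationary under a constant rank condition \cite[Theorems 3.1, 4.5, 4.4]{HST}.
Convergence of the whole family is not established, and no rate is proved.
Nondiagonal Hessians and upper bounds are left open in \cite[Appendix A.1]{HST}, because they destroy convexity.

Hori, Tsuyuguchi, and Fukuda \cite{HTF}, building on Facchinei, Jiang, and Qi \cite{FJQ}, extend smoothing to nonlinear followers.
For compact strategy sets and linearly independent active follower constraints, they obtain stationary equilibria in the limit.
They also point out that convexity of the leaders' problems is hard to verify without an explicit response.
Cui and Shanbhag \cite{CS} bound the best response residual of smoothed stochastic hierarchical games, and Hori, Okuno, and Fukuda \cite{HOF} study a penalty approach based on the Nikaido--Isoda function.
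For a single leader, Ralph and Wright \cite{RW} estimate the distance between regularized and exact local solutions near an S-stationary point that satisfies a second order condition.
We are not aware of a sharp rate or an exact recovery result for smoothed MLFGs.

We stay in the quadratic class and strengthen the main result of \cite{HST} in three ways.
\begin{itemize}
\item \emph{General followers and exact equilibria.}
We admit any positive definite matrix, any strictly feasible polyhedral constraints, and any common weight $a$.
This covers both open extensions.
For small $\eps$, each smoothed equilibrium yields an exact Nash equilibrium through one convex program (Theorem \ref{th:main}).
Compactness, linear independence, strict complementarity, and S-stationarity of the limit are not required.
\item \emph{Sharp rates.}
The error is always $o(\sqrt\eps)$.
Under a constraint qualification for the leaders it is $O(r(\eps))$, where $r(\eps)$ solves a scalar equation determined by the smoothing function.
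For the $p$-norm smoothing of \cite{HST}, $r(\eps)$ has order $\eps^{p/(p+1)}$.
Neither bound can be improved, even in the diagonal model (Theorem \ref{th:sharp}).
\item \emph{The exact range of the convex theory.}
Uniqueness and S-stationarity hold for all leader data if and only if $a$ lies in an explicit polyhedral cone (Theorem \ref{th:char}).
Inside this cone, the leaders may have different weights (Theorem \ref{th:convex}).
\end{itemize}

Section \ref{s:model} presents the game and its adjoint system, and Section \ref{s:smooth} the smoothed game.
The main theorem is proved in Section \ref{s:main}.
Section \ref{s:convex} treats the convex case, and Section \ref{s:sharp} shows that the results are sharp.

\section{The MLFG and Its Adjoint System}\label{s:model}

Given the leaders' strategies $x=(x_\nu)_{\nu=1}^N\in\R^n$, the follower level selects $y=y(x)\in\R^m$ such that
\begin{equation}\label{follower}
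Cy\ge l(x),\qquad (My-b(x))^\top(y'-y)\ge0\quad\text{for all $y'$ with } Cy'\ge l(x).
\end{equation}
For symmetric $M$, this means that $y$ minimizes $\frac12y^\top My-b(x)^\top y$ subject to $Cy\ge l(x)$.
A nonsymmetric $M$ arises when several followers play a quadratic Nash game.
Leader $\nu=1,\dots,N$ solves
\begin{equation}\tag{NEP}
\min_{x_\nu\in X_\nu}\ \theta_\nu(x_\nu,x_{-\nu})=\tfrac12x_\nu^\top Q_\nu x_\nu+c_\nu^\top x_\nu+a_\nu^\top y(x).
\end{equation}
A Nash equilibrium of the MLFG is a point of $X=X_1\times\dots\times X_N$ at which each $x_\nu$ is a global minimizer of its problem.
We call $a_\nu\in\R^m$ the weight of leader $\nu$.
The following assumption holds throughout.

\begin{assumption}\label{as:data}
The data have these properties.
\begin{itemize}[nosep]
\item Each $Q_\nu$ is symmetric positive definite, and each $X_\nu$ is nonempty, closed, and convex.
\item $M\in\R^{m\times m}$ satisfies $y^\top My>0$ for $y\ne0$, and $C\in\R^{k\times m}$.
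\item $b(x)=B^\top x+b_0$ and $l(x)=L^\top x+l_0$.
\item For each $x\in X$ there is a vector $y$ with $Cy>l(x)$.
\end{itemize}
\end{assumption}

The model of \cite{HST}, with follower Hessian $Q_y$, is the case $M=C=\Id$ and $a_\nu=a\ge0$ after $b$ is replaced by $Q_y^{-1}b$.
We write $f(x)=\frac12x^\top Qx+c^\top x$ for the sum of the leaders' quadratic terms and $\mu>0$ for the smallest eigenvalue of $Q$.
The rows of $B,L$ that belong to $x_\nu$ are $B_\nu,L_\nu$, and $\cN_X(x)$ is the normal cone.

The pair $(b(x),l(x))$ lies in the open convex set $\cD=\{(b,l): Cy>l\text{ for some }y\}$.
For $(b,l)\in\cD$, problem \eqref{follower} has a unique solution $y(b,l)$ by strong monotonicity \cite[Theorem 2.3.3]{FP}.
It is characterized by the existence of $s,\lambda\in\R^k$ with $0\le s\perp\lambda\ge0$ and
\begin{equation}\label{lin}
My-C^\top\lambda=b,\qquad Cy-s=l.
\end{equation}
The multiplier $\lambda$ need not be unique.
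Since there is no explicit formula for $y$, we work with the adjoint of \eqref{lin}.

\begin{definition}[Adjoint Triple]
An adjoint triple for $a\in\R^m$ is a solution $(w,u,v)$ of
\begin{equation}\label{adj}
M^\top w+C^\top u=a,\qquad v=Cw.
\end{equation}
\end{definition}

Multiplying the first equation by $y$, we see that all solutions of \eqref{lin} and \eqref{adj} satisfy
\begin{equation}\label{ident}
a^\top y=w^\top b+u^\top l+u^\top s+v^\top\lambda.
\end{equation}
Put $G=CM^{-1}C^\top$ and $h=CM^{-\top}a$.
An adjoint triple is an affine function of $u$, and $v=h-G^\top u$.
Let $\cB$ be the family of sets $S\subseteq\{1,\dots,k\}$, including $\emptyset$, that index linearly independent rows of $C$.
For $S\in\cB$ the matrix $G_{SS}$ is positive definite.
Hence there is exactly one adjoint triple $(w^S,u^S,v^S)$ with $u^S_{S^c}=0$ and $v^S_S=0$, given by
\[
u^S_S=(G_{SS})^{-\top}h_S .
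\]
We call these finitely many triples \emph{basic}.
The next lemma takes the place of a linear independence assumption.
It is a nonsymmetric form of a known property of weighted least squares solutions, see Ben-Tal and Teboulle \cite{BT}.

\begin{lemma}[Convex Combination]\label{le:comb}
Let $\tau\in[0,1]^k$ and $T=\mathrm{diag}(\tau)$.
Assume that $\tau>0$ or that $C$ has full row rank.
Then $T+(\Id-T)G^\top$ is nonsingular, and exactly one adjoint triple for $a$ satisfies
\begin{equation}\label{tau}
\tau_iu_i=(1-\tau_i)v_i,\qquad i=1,\dots,k.
\end{equation}
This triple is a convex combination of the basic triples.
\end{lemma}
\begin{proof}
Condition \eqref{tau} is a linear system for $u$ with matrix $T+(\Id-T)G^\top$.
Row $i$ of its augmented matrix $R$ is $\tau_i(e_i^\top\,|\,0)+(1-\tau_i)(G^\top\,|\,h)_{i,:}$.
Let $R_S$ have the rows $(G^\top\,|\,h)_{i,:}$ for $i\in S$ and $(e_i^\top\,|\,0)$ for $i\notin S$.
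By multilinearity, each maximal minor of $R$ is the sum over all $S$ of the same minor of $R_S$, multiplied by
$\pi_S=\prod_{i\in S}(1-\tau_i)\prod_{i\notin S}\tau_i$.

Since $(G^\top\,|\,h)=CM^{-\top}(C^\top\,|\,a)$, all maximal minors of $R_S$ vanish if $S\notin\cB$.
If $S\in\cB$, the system $R_S$ has determinant $\det G_{SS}>0$, read as $1$ for $S=\emptyset$, and solution $u^S$.
By assumption, $\pi_S>0$ for some $S\in\cB$.
Thus our system has a positive determinant, and Cramer's rule gives
\[
u=\frac{\sum_{S\in\cB}\pi_S\det(G_{SS})\,u^S}{\sum_{S\in\cB}\pi_S\det(G_{SS})}.
\]
The same formula holds for $w$ and $v$, which are affine in $u$.
\end{proof}

The basic triples depend linearly on $a$, so their signs define a polyhedral cone
\[
\cA=\{a\in\R^m:\ u^S\ge0\text{ for all }S\in\cB\}.
\]

\begin{lemma}[Exchange of an Index]\label{le:pivot}
Let $i\notin S$, $S'=S\cup\{i\}\in\cB$, and $\kappa=((G_{S'S'})^{-1})_{ii}>0$.
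Every adjoint triple with $u$ supported in $S'$ and $v_S=0$ satisfies
\begin{equation}\label{pivot}
u_i+\kappa v_i=u_i^{S'}.
\end{equation}
Moreover, $a\in\cA$ if and only if $v^S\ge0$ for all $S\in\cB$.
\end{lemma}
\begin{proof}
We have $v_ie_i=v_{S'}=(G_{S'S'})^\top(u^{S'}-u)_{S'}$, which gives \eqref{pivot}.
In particular, $\kappa v_i^S=u_i^{S'}$.
If instead row $i$ of $C$ lies in the span of the rows in $S\in\cB$, then $v_i^S=(Cw^S)_i=0$.
These two facts prove the last assertion.
\end{proof}

\section{Existence of Nash Equilibria of the Smoothed MLFG}\label{s:smooth}

We use the smooth complementarity functions of \cite{HST} in the scaled form of Chen and Mangasarian \cite{CM}.
The following assumption holds from now on.

\begin{assumption}\label{as:kernel}
The function $\phi:\R\to\R$ is even, convex, and $C^2$, and $\phi(t)-t\to0$ as $t\to\infty$.
In addition, $|\phi'|<1$ everywhere or $C$ has full row rank.
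\end{assumption}

This includes $\phi(t)=(t^p+2^p)^{1/p}$ with $p$ even, for every $C$.
For $C=\Id$ it also includes functions that equal $|t|$ outside $[-1,1]$, as in \cite{SU}.
These are the examples named in \cite{HST}.
With $\phi_\eps(t)=\eps\phi(t/\eps)$, we replace complementarity by
\begin{equation}\label{ncp}
s_i+\lambda_i=\phi_\eps(s_i-\lambda_i),\qquad i=1,\dots,k.
\end{equation}
For $p=2$, the smooth minimum function, this says $s_i,\lambda_i>0$ and $s_i\lambda_i=\eps^2$, which is also the smoothing of \cite{HTF}.

The function $\chi(t)=\phi(t)-t$ is convex with limit $0$ at $+\infty$, so it is nonnegative and nonincreasing.
It is positive if $|\phi'|<1$.
With $t=s-\lambda$ and $t^\pm=\max\{\pm t,0\}$, equation \eqref{ncp} becomes
\begin{equation}\label{param}
s_i=t_i^++\tfrac\eps2\chi(|t_i|/\eps),\qquad \lambda_i=t_i^-+\tfrac\eps2\chi(|t_i|/\eps).
\end{equation}
The last term lies in $[0,\eps\phi(0)/2]$.
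The derivatives of $s_i$ and $\lambda_i$ with respect to $t_i$ are $\tau_i$ and $\tau_i-1$, where
\begin{equation}\label{deftau}
\tau_i=\tfrac12\bigl(1+\phi'(t_i/\eps)\bigr)\in[0,1].
\end{equation}
By Assumption \ref{as:kernel}, Lemma \ref{le:comb} applies to this $\tau$.

\begin{lemma}[Smoothed Best Response]\label{le:resp}
For $\eps>0$ and $(b,l)\in\cD$, the system \eqref{lin}, \eqref{ncp} has a unique solution $(y_\eps,s_\eps,\lambda_\eps)$, which is $C^2$ in $(b,l)$.
It stays bounded if $\eps$ is bounded and $(b,l)$ ranges over a compact subset of $\cD$.
\end{lemma}
\begin{proof}
Eliminating $y$ gives $H_\eps(t):=s(t)-G\lambda(t)=q$, where $q=CM^{-1}b-l$ belongs to the open convex set $\cQ=\{q: Cz+q>0\text{ for some }z\}$.
The map $H_\eps$ takes values in $\cQ$, because $s(t)>0$ or $\cQ=\R^k$.
Its Jacobian $T+G(\Id-T)$ is nonsingular by Lemma \ref{le:comb}.

Suppose that $H_{\eps_j}(t^j)=q^j\to q\in\cQ$ with $\eps_j$ bounded and $\|t^j\|\to\infty$.
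We may assume $t^j/\|t^j\|\to d\neq0$.
By \eqref{param}, $d^+=Gd^-$.
Hence $(d^-)^\top Gd^-=0$, so $C^\top d^-=0$, $d^+=0$, and $d^-\ne0$.
It follows that $(d^-)^\top q^j=(d^-)^\top s^j$.
If $d_i<0$, then $t_i^j\to-\infty$, and $s_i^j\to0$ by \eqref{param}.
Thus $(d^-)^\top q=0$.
But $(d^-)^\top q=(d^-)^\top(Cz+q)>0$ for a suitable $z$, a contradiction.

This proves the boundedness and shows that $H_\eps:\R^k\to\cQ$ is proper.
A proper local diffeomorphism into a connected manifold is a covering.
Since $\cQ$ is simply connected, $H_\eps$ is a $C^2$ diffeomorphism onto $\cQ$.
\end{proof}

Given $\eps$ and $(b,l)$, we call the solution of \eqref{adj}, \eqref{tau} with $\tau$ from \eqref{deftau} the \emph{associated triple} for $a$.

\begin{lemma}[Derivatives]\label{le:der}
The gradient of $a^\top y_\eps$ with respect to $(b,l)$ is the part $(w,u)$ of the associated triple.
The maps $y_\eps$ have a common Lipschitz constant on $\cD$ and converge locally uniformly to $y$ as $\eps\to0$.
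If $a\in\cA$, then $u,v\ge0$, and $a^\top y_\eps$ and $a^\top y$ are convex on $\cD$.
\end{lemma}
\begin{proof}
Fix the associated triple at a point of $\cD$ and differentiate \eqref{ident} along a line through this point.
By \eqref{tau}, at this point
\[
u^\top\dot s+v^\top\dot\lambda=0,\qquad
u^\top\ddot s+v^\top\ddot\lambda=\tfrac12\sum_{i=1}^k(u_i+v_i)\,\phi_\eps''(t_i)\,\dot t_i^{\,2}.
\]
The first equation gives the gradient, and Lemma \ref{le:comb} bounds it independently of $\eps$ and $(b,l)$.
By Lemma \ref{le:resp} and \eqref{param}, the smoothed solutions for fixed $(b,l)$ are bounded as $\eps\to0$, and their accumulation points satisfy \eqref{lin} and $0\le s\perp\lambda\ge0$.
So $y_\eps\to y$ pointwise, and locally uniformly by the Lipschitz bound.

If $a\in\cA$, Lemmas \ref{le:comb} and \ref{le:pivot} give $u,v\ge0$.
The second expression above equals $a^\top\ddot y_\eps$ and is then nonnegative.
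Convexity passes to the limit $a^\top y$.
\end{proof}

Let NEP($\eps$) be the game obtained from (NEP) by replacing $y(x)$ with $y_\eps(x)=y_\eps(b(x),l(x))$, and let $\theta_\nu^\eps$ be its objectives.
We call $x\in X$ \emph{stationary} for NEP($\eps$) if
\begin{equation}\label{stat}
0\in Q_\nu x_\nu+c_\nu+B_\nu w_\nu+L_\nu u_\nu+\cN_{X_\nu}(x_\nu),\qquad\nu=1,\dots,N,
\end{equation}
where $(w_\nu,u_\nu,v_\nu)$ is the associated triple for $a_\nu$.
By Lemma \ref{le:der}, these are the leaders' first order conditions, so every Nash equilibrium of NEP($\eps$) is stationary.

\begin{theorem}[Existence and Uniqueness]\label{th:exist}
All stationary points of all games \emph{NEP($\eps$)} lie in one compact set.
The game \emph{NEP($\eps$)} has a Nash equilibrium in each of the cases
\[
\text{\emph{(P)} }\ a_1=\dots=a_N=a,\qquad\qquad\text{\emph{(C)} }\ a_1,\dots,a_N\in\cA.
\]
In case \emph{(C)}, every stationary point is a Nash equilibrium.
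If both \emph{(P)} and \emph{(C)} hold, the equilibrium is unique.
\end{theorem}
\begin{proof}
By Lemma \ref{le:comb}, $\|B_\nu w_\nu+L_\nu u_\nu\|\le K_0$ for a constant $K_0$.
Fix $x^0\in X$.
Testing the $\nu$-th inclusion of \eqref{stat} with $x_\nu^0$ gives
\begin{equation}\label{ball}
\mu\|x_\nu-x_\nu^0\|\le\|Q_\nu x^0_\nu+c_\nu\|+K_0.
\end{equation}
In case (P) we use the potential argument of \cite{KS,HST}.
The function $\Theta_\eps=f+a^\top y_\eps$ is coercive on $X$ because $y_\eps$ is Lipschitz.
Its minimizers are Nash equilibria, since $\Theta_\eps-\theta_\nu^\eps$ does not depend on $x_\nu$.

In case (C), $\theta_\nu^\eps$ is strongly convex in $x_\nu$, so stationary points are equilibria.
Each best response is unique, satisfies \eqref{ball}, and is therefore continuous in $x_{-\nu}$.
Brouwer's theorem on the compact convex part of $X$ defined by \eqref{ball} gives an equilibrium.
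If both cases hold, \eqref{stat} characterizes the minimizer of the strongly convex function $\Theta_\eps$ on $X$.
\end{proof}

\section{From NEP($\eps$) to Exact Equilibria of the MLFG}\label{s:main}

We first introduce the quantity that governs the error.

\begin{definition}[Rate Function]
For $\eps>0$, let $r(\eps)$ be the unique solution of
\begin{equation}\label{rate}
r=1-\phi'(r/\eps).
\end{equation}
\end{definition}

The solution exists and is positive, since the right-hand side is continuous, nonincreasing in $r$, and equal to $1$ at $r=0$.

\begin{lemma}[Size of the Rate Function]\label{le:rate}
We have $\gamma(\sigma):=\sigma(1-\phi'(\sigma))\to0$ as $\sigma\to\infty$.
Moreover, $\eps=O(r(\eps))$ and $r(\eps)=o(\sqrt\eps)$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Convexity of $\chi$ gives $0\le\gamma(\sigma)\le2(\chi(\sigma/2)-\chi(\sigma))\to0$.
Choose $t_0>0$ with $\phi'(t_0)\le\frac12$.
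By \eqref{rate}, $r\ge t_0\eps$ or $r\ge\frac12$.
Finally, $r^2=\eps\gamma(r/\eps)$.
For each $R>0$ we therefore have $r\le R\eps$ or $r^2\le\eps\sup_{\sigma\ge R}\gamma(\sigma)$.
Letting first $\eps\to0$ and then $R\to\infty$ shows $r^2/\eps\to0$.
\end{proof}

For $\phi(t)=(t^p+2^p)^{1/p}$, we have $r/\eps\to\infty$ and $1-\phi'(t)\sim\frac{p-1}p(2/t)^p$ as $t\to\infty$.
Hence
\begin{equation}\label{prate}
r(\eps)\sim\Bigl(\frac{p-1}p\Bigr)^{1/(p+1)}(2\eps)^{p/(p+1)}.
\end{equation}
If $\phi(t)=|t|$ for $|t|\ge1$, then $r(\eps)\le\eps$.

The number $r(\eps)$ also serves as a threshold, in the spirit of the identification of active constraints in \cite{FFK}.
To $\eps$ and $x\in X$, with $t=s_\eps-\lambda_\eps$ evaluated at $x$, we assign the index sets
\begin{equation}\label{IJ}
I=\{i: t_i\le r(\eps)\},\qquad J=\{i: t_i\ge-r(\eps)\}.
\end{equation}
They cover $\{1,\dots,k\}$, so at most $3^k$ pairs occur.

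\begin{lemma}[Limits of Stationary Points]\label{le:limit}
Let the weights be arbitrary, let $\eps_j\to0$ and $r_j=r(\eps_j)$, and let $x^j$ be stationary for \emph{NEP($\eps_j$)}.
Along a subsequence, the sets $I,J$ are constant, and $x^j$, the smoothed responses $(y^j,s^j,\lambda^j)$, and the associated triples $(w_\nu^j,u_\nu^j,v_\nu^j)$ converge.
Furthermore,
\begin{equation}\label{small}
\|s_I^j\|+\|\lambda_J^j\|+\|(u^j_\nu)_{I^c}\|+\|(v_\nu^j)_{J^c}\|=O(r_j).
\end{equation}
The limits, marked by a bar, satisfy \eqref{lin} at $\bar x$, \eqref{adj}, \eqref{stat}, and $0\le\bar s\perp\bar\lambda\ge0$.
If the $x^j$ are Nash equilibria, then $\bar x$ is a Nash equilibrium of the MLFG.
\end{lemma}
\begin{proof}
All sequences are bounded by Theorem \ref{th:exist} and Lemmas \ref{le:resp} and \ref{le:comb}, so the subsequence exists.
The bounds on $s^j_I$ and $\lambda^j_J$ follow from \eqref{param} and $\eps_j=O(r_j)$.
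Omitting $j$ and $\nu$, we can write \eqref{tau} as
\begin{equation}\label{split}
u_i=\tfrac12\bigl(1-\phi'(t_i/\eps)\bigr)(u_i+v_i),\qquad
v_i=\tfrac12\bigl(1-\phi'(-t_i/\eps)\bigr)(u_i+v_i).
\end{equation}
If $i\notin I$, then $0\le1-\phi'(t_i/\eps)\le1-\phi'(r/\eps)=r$, so $u_i=O(r)$.
The same argument applies to $v_i$ for $i\notin J$.
This proves \eqref{small}.

The relations for the limits follow from continuity, \eqref{param}, and the closed graph of the normal cone.
By Lemma \ref{le:der}, the inequality $\theta_\nu^{\eps_j}(x^j)\le\theta_\nu^{\eps_j}(x_\nu,x^j_{-\nu})$ passes to the limit for each $x_\nu\in X_\nu$.
\end{proof}

The faster of our two rates needs a condition on the leaders' own constraints.

\begin{definition}[Regular Point]
A point $\bar x\in X$ is regular if each $X_\nu$ has the form $\{x_\nu: g_\nu(x_\nu)\le0\}$, with finitely many convex, twice differentiable components, and satisfies Slater's condition or the constant rank constraint qualification (CRCQ) at $\bar x_\nu$.
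Here CRCQ means that the gradients of each subset of the constraints active at $\bar x_\nu$ have constant rank near $\bar x_\nu$.
\end{definition}

Every point of a polyhedral $X$ is regular, and the condition MPCC-CRCQ of \cite{HST} implies regularity.
We stack the $g_\nu$ into $g$ and write $\nabla g$ for the matrix whose columns are the gradients.
The following standard fact also underlies \cite[Theorem 4.4]{HST}.

\begin{lemma}[Bounded Multipliers]\label{le:cq}
Let $\bar x$ be regular, $x^j\to\bar x$ in $X$, and let $\zeta^j\in\cN_X(x^j)$ be bounded.
For large $j$ we have $\zeta^j=\nabla g(x^j)\eta^j$ with a bounded sequence $\eta^j\ge0$ satisfying $g(x^j)^\top\eta^j=0$.
\end{lemma}
\begin{proof}
We treat each leader separately and omit $\nu$.
Either qualification also holds near $\bar x$ and implies that the active gradients generate the normal cone; for CRCQ see \cite{Janin}.
If $g(x^0)<0$, convexity gives $-g(x^0)^\top\eta^j\le(\zeta^j)^\top(x^j-x^0)$, which bounds $\eta^j$.
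Under CRCQ, use Carath\'eodory's theorem to choose $\eta^j$ supported on gradients that are linearly independent at $x^j$.
For large $j$, these gradients are also independent at $\bar x$.
There are finitely many supports, so the smallest singular values stay away from zero, and $\eta^j$ is bounded.
\end{proof}

For a common weight $a$, the sets \eqref{IJ} define the convex program
\begin{equation}\label{PIJ}\tag{P$_{IJ}$}
\begin{aligned}
\min_{x\in X,\,y,\,s,\,\lambda}\quad& f(x)+a^\top y\\
\text{s.t.}\quad& My-C^\top\lambda=b(x),\quad Cy-s=l(x),\quad s_I=0,\quad\lambda_J=0.
\end{aligned}
\end{equation}
It is a version of the tightened program of Scheel and Scholtes \cite{SS} without sign constraints.
We can now state the main result.

\begin{theorem}[Exact Recovery and Rate of Convergence]\label{th:main}
Let $a_1=\dots=a_N=a$ with arbitrary $a\in\R^m$.
There are $\eps_0,K>0$ and a function $\omega(\eps)=o(\sqrt\eps)$ such that the following holds for every $\eps\in(0,\eps_0]$ and every stationary point $x$ of \emph{NEP($\eps$)}, with $I,J$ given by \eqref{IJ}.
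\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item The program \eqref{PIJ} is solvable, and all its solutions have the same first component $\hat x$.
\item If $x$ is a Nash equilibrium of \emph{NEP($\eps$)}, then $\hat x$ is a Nash equilibrium of the MLFG.
\item $\|x-\hat x\|\le\omega(\eps)$.
\item If $\hat x$ is regular, then $\|x-\hat x\|\le K\,r(\eps)$.
\end{enumerate}
\end{theorem}

We use Hoffman's bound \cite{Hoffman}: for a consistent finite system of linear equations and inequalities, the distance of any point to the solution set is at most a constant times its largest violation.
Combining this bound with a second order condition to handle nonunique multipliers is a known technique in stability theory, cf.\ Hager and Gowda \cite{HG}.

\begin{proof}
If the theorem were false, there would be $\eps_j\to0$ and stationary points $x^j$ with one of these properties: (a) fails for all $j$; (b) fails for all $j$; $\|x^j-\hat x^j\|/\sqrt{\eps_j}$ stays away from zero; or all $\hat x^j$ are regular and $\|x^j-\hat x^j\|/r_j\to\infty$.
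Each property is inherited by subsequences.
We therefore take the subsequence of Lemma \ref{le:limit} and exclude all four.
The associated triple $(w^j,u^j,v^j)$ is now the same for all leaders.
Put $\delta_j=\|x^j-\bar x\|$.
We first identify the limit, then derive one inequality for $\delta_j$, and then deduce the two rates.

\medskip\noindent
(i) \emph{The limit.}
Let $\Lambda$ be the set of adjoint triples for $a$ with
\[
u_{I^c}=0,\qquad v_{J^c}=0,\qquad 0\in\nabla f(\bar x)+Bw+Lu+\cN_X(\bar x).
\]
By Lemma \ref{le:limit}, $(\bar w,\bar u,\bar v)\in\Lambda$, and $(\bar x,\bar y,\bar s,\bar\lambda)$ is feasible for \eqref{PIJ}.
Every feasible point has $\bar u^\top s=\bar v^\top\lambda=0$.
By \eqref{ident}, its objective value is
\[
f(x)+\bar w^\top b(x)+\bar u^\top l(x).
\]
This function is strongly convex, and $\bar x$ minimizes it on $X$.
Thus (a) holds with $\hat x^j=\bar x$ for all $j$, and (b) follows from Lemma \ref{le:limit}.

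\medskip\noindent
(ii) \emph{The basic inequality.}
The system \eqref{lin} at $\bar x$, together with $s_I=0$ and $\lambda_J=0$, is consistent.
By \eqref{small}, the point $(y^j,s^j,\lambda^j)$ violates it by $O(\delta_j+r_j)$.
Let $(\Delta y,\Delta s,\Delta\lambda)$ be this point minus its nearest solution.
Then
\[
\|\Delta s\|+\|\Delta\lambda\|=O(\delta_j+r_j),\qquad\Delta s_I=s^j_I,\qquad\Delta\lambda_J=\lambda^j_J.
\]
Take any $(w,u,v)\in\Lambda$, and put $(\Delta w,\Delta u,\Delta v)=(w^j-w,u^j-u,v^j-v)$ and $\Delta x=x^j-\bar x$.
The triple of differences is adjoint for the weight $0$, and $(\Delta y,\Delta s,\Delta\lambda)$ solves \eqref{lin} with right-hand side $(B^\top\Delta x,L^\top\Delta x)$.
Monotonicity of $\cN_X$, followed by \eqref{ident}, gives
\[
\mu\delta_j^2\le-\Delta w^\top B^\top\Delta x-\Delta u^\top L^\top\Delta x=\Delta u^\top\Delta s+\Delta v^\top\Delta\lambda.
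\]
By \eqref{small}, $\Delta u_{I^c}=u^j_{I^c}$ and $\Delta v_{J^c}=v^j_{J^c}$ are $O(r_j)$.
Consequently,
\begin{equation}\label{basic}
\mu\delta_j^2\le\sum_{i\in I}|u_i^j-u_i|\,s_i^j+\sum_{i\in J}|v_i^j-v_i|\,\lambda_i^j+O\bigl(r_j(\delta_j+r_j)\bigr),
\end{equation}
where the constant does not depend on the element of $\Lambda$.

\medskip\noindent
(iii) \emph{General convex sets.}
We use \eqref{basic} with $(\bar w,\bar u,\bar v)$.
Passing to a further subsequence, we may assume that each $t_i^j/\eps_j$ converges in $[-\infty,\infty]$.
If the limit is not $+\infty$, then $s_i^j=O(\eps_j)$ by \eqref{param}, and $|u_i^j-\bar u_i|s_i^j=o(\eps_j)$.
If it is $+\infty$, then $\bar u_i=0$ by \eqref{split}.
In that case \eqref{param}, \eqref{split}, and Lemma \ref{le:rate} give
\[
|u_i^j|\,s_i^j\le O\bigl(\eps_j\gamma(t_i^j/\eps_j)\bigr)+\tfrac12\phi(0)\,\eps_j|u_i^j|=o(\eps_j).
\]
The second sum in \eqref{basic} is treated in the same way, with $-t_i^j$ in place of $t_i^j$.
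Young's inequality now yields $\frac\mu2\delta_j^2\le o(\eps_j)+O(r_j^2)$.
By Lemma \ref{le:rate}, $\delta_j=o(\sqrt{\eps_j})$.

\medskip\noindent
(iv) \emph{Regular limit.}
Apply Lemma \ref{le:cq} to $\zeta^j=-(\nabla f(x^j)+Bw^j+Lu^j)$ to obtain bounded $\eta^j$.
Consider the linear system in $(w,u,v,\eta)$ formed by \eqref{adj} and
\begin{gather*}
u_{I^c}=0,\qquad v_{J^c}=0,\qquad \eta\ge0,\qquad\eta_i=0\ \text{ if }g_i(\bar x)<0,\\
\nabla f(\bar x)+Bw+Lu+\nabla g(\bar x)\eta=0.
\end{gather*}
Since $\nabla g$ is differentiable at $\bar x$, we have $\nabla g(x^j)-\nabla g(\bar x)=O(\delta_j)$.
Together with \eqref{small}, this shows that $(w^j,u^j,v^j,\eta^j)$ violates the system by $O(\delta_j+r_j)$.
In particular, any accumulation point solves it.
The part $(w,u,v)$ of each solution lies in $\Lambda$, because $g$ is convex.
Hoffman's bound therefore provides an element of $\Lambda$ within $O(\delta_j+r_j)$ of $(w^j,u^j,v^j)$.
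Inserting it into \eqref{basic} and using \eqref{small}, we get $\mu\delta_j^2=O(r_j(\delta_j+r_j))$.
Hence $\delta_j=O(r_j)$.
\end{proof}

\begin{corollary}[Finitely Many Limits]\label{co:finite}
For a common weight, the Nash equilibria of \emph{NEP($\eps$)} have at least one and at most $3^k$ accumulation points as $\eps\to0$, all of which are Nash equilibria of the MLFG.
Every continuous path $x(\eps)$, $0<\eps\le\eps_1$, of stationary points converges.
Its distance to the limit is $o(\sqrt\eps)$, and $O(r(\eps))$ if the limit is regular.
\end{corollary}
\begin{proof}
The points $\hat x$ range over a set with at most $3^k$ elements, so the first claim follows from Theorems \ref{th:exist} and \ref{th:main}.
The accumulation set of a bounded continuous path is connected.
Being finite, it is a single point, which equals $\hat x$ for all small $\eps$.
\end{proof}

\section{Convexity, Uniqueness, and S-Stationarity}\label{s:convex}

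Theorem \ref{th:main} needs no convexity of the leaders' problems.
We now determine how far the other conclusions of \cite{HST} extend.

\begin{definition}[S-Stationarity]
A point $x\in X$ is S-stationary if there are a solution of \eqref{lin} at $x$ with $0\le s\perp\lambda\ge0$ and adjoint triples $(w_\nu,u_\nu,v_\nu)$ for $a_\nu$ that satisfy \eqref{stat} and, for all $\nu$ and $i$,
\[
u_{\nu,i}s_i=v_{\nu,i}\lambda_i=0,\qquad u_{\nu,i},v_{\nu,i}\ge0\ \text{ if }s_i=\lambda_i=0.
\]
\end{definition}

If the active gradients of $g$ generate $\cN_X(x)$, for instance at a regular point, this is strong stationarity as in \cite{SS,HST}.

\begin{theorem}[Individual Weights]\label{th:convex}
Let $a_1,\dots,a_N\in\cA$.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item The Nash equilibria of \emph{NEP($\eps$)} have accumulation points as $\eps\to0$, and each is an S-stationary Nash equilibrium of the MLFG.
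\item If the weights equal $a$, the unique equilibrium $x(\eps)$ converges to the unique minimizer $x^*$ of $\Theta=f+a^\top y$ on $X$.
The error is $o(\sqrt\eps)$, and $O(r(\eps))$ if $x^*$ is regular.
\item If all $X_\nu$ are polyhedra, there is $K$ such that, for small $\eps$, each equilibrium of \emph{NEP($\eps$)} lies within $Kr(\eps)$ of a Nash equilibrium of the MLFG.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) This follows from Theorem \ref{th:exist} and Lemma \ref{le:limit}.
Indeed, \eqref{small} gives $\bar u_{\nu,i}\bar s_i=\bar v_{\nu,i}\bar\lambda_i=0$, and Lemma \ref{le:der} gives $\bar u_\nu,\bar v_\nu\ge0$.

(b) The points $x(\eps)$ are bounded and minimize $\Theta_\eps$, so their accumulation points minimize the strongly convex function $\Theta$.
Thus $x(\eps)\to x^*$.
Since $\hat x$ ranges over a finite set, $\hat x=x^*$ for small $\eps$, and Theorem \ref{th:main} gives the rates.

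(c) Suppose that the distance divided by $r_j$ tends to infinity along a sequence of equilibria $x^j$ with $\eps_j\to0$.
Describe $X$ by an affine $g$, and apply Lemmas \ref{le:limit} and \ref{le:cq}.
We may assume that the active set $E$ of $g$ at $x^j$ is constant and that $\eta^j$ converges.
Consider the linear system in $x,y,s,\lambda,\eta$ and all $(w_\nu,u_\nu,v_\nu)$ formed by \eqref{lin} at $x$, by \eqref{adj} for each $a_\nu$, and by
\begin{gather*}
s,\lambda,u_\nu,v_\nu,\eta\ge0,\qquad s_I=0,\quad\lambda_J=0,\quad(u_\nu)_{I^c}=0,\quad(v_\nu)_{J^c}=0,\\
g(x)\le0,\quad g_E(x)=0,\quad\eta_{E^c}=0,\qquad Q_\nu x_\nu+c_\nu+B_\nu w_\nu+L_\nu u_\nu+\nabla g_\nu\,\eta_\nu=0.
\end{gather*}
The limit solves this system, and the $j$-th term violates it by $O(r_j)$.
By Hoffman's bound, there is a solution within $O(r_j)$.

It remains to see that every solution gives a Nash equilibrium.
Since $I\cup J=\{1,\dots,k\}$, we have $y=y(x)$.
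For $x'=(x_\nu',x_{-\nu})\in X$, identity \eqref{ident} and $u_\nu,v_\nu\ge0$ give
\[
\theta_\nu(x')\ge\tfrac12x_\nu'^\top Q_\nu x'_\nu+c_\nu^\top x'_\nu+w_\nu^\top b(x')+u_\nu^\top l(x'),
\]
with equality at $x'=x$.
The last line of the system says that $x_\nu$ minimizes the right-hand side on $X_\nu$.
So $x$ is a Nash equilibrium, which contradicts the choice of the sequence.
\end{proof}

The cone $\cA$ cannot be enlarged.
By \emph{leader data} we mean any choice of $N,Q_\nu,c_\nu,X_\nu$ and affine maps $b,l$ that satisfies Assumption \ref{as:data}.

\begin{theorem}[Characterization]\label{th:char}
Fix $M$, $C$, $\phi$, and a common weight $a$.
The following are equivalent, where limits refer to sequences $\eps_j\to0$.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item $a\in\cA$.
\item $a^\top y_\eps$ is convex on $\cD$ for every $\eps>0$.
\item $a^\top y$ is convex on $\cD$.
\item For all leader data and all $\eps>0$, \emph{NEP($\eps$)} has a unique Nash equilibrium.
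\item For all leader data, limits of stationary points of \emph{NEP($\eps_j$)} are Nash equilibria of the MLFG.
\item For all leader data, limits of Nash equilibria of \emph{NEP($\eps_j$)} are S-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{le:der} gives (a)$\Rightarrow$(b)$\Rightarrow$(c).
Theorems \ref{th:exist} and \ref{th:convex} show that (a) implies (d), (e), and (f).
Now let $u_i^{S'}=-\beta<0$ for some $i\in S'\in\cB$, and put $S=S'\setminus\{i\}$.
We construct a concave kink and use it to refute (c)--(f).

Let $\lambda^0$ and $s^0$ be the indicator vectors of $S$ and of the complement of $S'$.
Take one leader with a scalar strategy, and set
\[
b(x)=-C^\top\lambda^0,\qquad l(x)=-s^0+xe_i.
\]
There is $z$ with $(Cz)_{S'}>0$, and a small positive multiple of $z$ is strictly feasible for all $x$ near $0$.
For $x\le0$, the follower's conditions are solved by $(y,s,\lambda)=(0,s^0-xe_i,\lambda^0)$.
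Let $d$ be supported in $S'$ with $G_{S'S'}d_{S'}=e_i$, so that $d_i=\kappa>0$.
For small $x\ge0$, they are solved by
\[
y=xM^{-1}C^\top d,\qquad s=s^0+x(Gd-e_i),\qquad\lambda=\lambda^0+xd.
\]
Since $a^\top M^{-1}C^\top d=h^\top d=u_i^{S'}$, we obtain $a^\top y(x)=-\beta x^+$ on some interval $[-\delta,\delta]$ on which strict feasibility holds.
Thus (c) fails.

Take $X=[-\delta,\delta]$.
For small $\eps$ and small $Q>0$, the function $F(x)=\frac12Qx^2+a^\top y_\eps(x)$ is not convex on $X$.
Its convex envelope is then affine between two distinct points at which it equals $F$.
If $-c$ is the slope of this piece, both points minimize $F(x)+cx$.
Thus (d) fails.

With the same $X$, take $Q=1$ and $c=\beta/2$.
Then $\Theta(x)=\frac12x^2-\frac\beta2|x|$ has a strict local maximum at $0$.
By uniform convergence, the functions $\Theta_\eps$ have interior local maximizers tending to $0$.
These are stationary, but $0$ is not an equilibrium.
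Thus (e) fails.

Finally, take $X=[0,\delta]$, $Q=1$, and $c=\beta$.
Then $\Theta(x)=\frac12x^2$, so the equilibria of NEP($\eps$) tend to $0$.
At $x=0$ we have $s=s^0$, and $\lambda=\lambda^0$ is the only multiplier because $S'\in\cB$.
S-stationarity would require an adjoint triple with $u$ supported in $S'$, $v_S=0$, and $u_i,v_i\ge0$.
This contradicts $u_i+\kappa v_i=-\beta$ from \eqref{pivot}.
Thus (f) fails.
\end{proof}

\begin{remark}[Nondiagonal Hessians and Upper Bounds]
For lower bounds, that is $C=\Id$, Lemma \ref{le:pivot} gives
\[
\cA=\{a:\ (M_{FF})^{-\top}a_F\ge0\text{ for all nonempty }F\subseteq\{1,\dots,m\}\}.
\]
This is the nonstrict form, for $M^\top$, of the $n$-step condition that Pang and Chandrasekaran \cite{PC} introduced for pivoting methods.
If the off-diagonal entries of $M$ are nonpositive, its principal submatrices have nonnegative inverses, and $\cA=\R^m_+$ as in the diagonal case.
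Positive couplings are also possible: $M=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ gives the cone spanned by $(2,1)$ and $(1,2)$.

If every variable has a lower and an upper bound, then $v^\emptyset=(M^{-\top}a,-M^{-\top}a)$, so $\cA=\{0\}$.
For such followers no nonzero weight guarantees uniqueness or S-stationarity, while Theorem \ref{th:main} still applies.
\end{remark}

\section{Sharpness of the Results}\label{s:sharp}

The experiments in \cite{HST} show an error that decays quadratically in $\eps$.
The worst case is much slower, already in their model.

\begin{theorem}[Sharpness of Both Rates]\label{th:sharp}
Let $N=m=k=1$, $M=C=1$, and $a=2$, and let $\phi$ satisfy Assumption \ref{as:kernel}.
Write $x(\eps)$ and $x^*$ for the unique equilibria of \emph{NEP($\eps$)} and of the MLFG.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item There is a game with $X=\R$ and $|x(\eps)-x^*|=r(\eps)$ for all $\eps>0$.
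\item For every function $\omega(\eps)=o(\sqrt\eps)$, there are a game with closed convex $X\subset\R^3$ and a sequence $\eps_j\to0$ such that $\|x(\eps_j)-x^*\|>\omega(\eps_j)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $b(x)=-l(x)=x/2$, so that $ay=|x|$ and $ay_\eps=\phi_\eps(x)$.
With $f(x)=\frac12x^2-x$ we have $x^*=0$.
The stationarity condition of NEP($\eps$) is $x=1-\phi'(x/\eps)$, which is \eqref{rate}.

(b) Write $x=(\xi_1,\xi_2,\xi_3)$, and take $b=-l=\xi_2/2$ and $f(x)=\frac12\|x\|^2+\xi_1-\frac12\xi_2$.
Then
\[
\Theta_\eps(x)=\tfrac12\|x\|^2+\xi_1+\eps\psi(\xi_2/\eps),\qquad\psi(t)=\phi(t)-t/2.
\]
The function $\psi$ is convex and coercive with $\psi'(0)<0$, so its smallest minimizer $t_*$ is positive.
Enlarging $\omega$, we may assume $\omega(\eps)\ge\eps^{3/4}$.
Choose $\eps_j\downarrow0$ so fast that $\omega_j=\omega(\eps_j)$ satisfies $\omega_j^2\le16^{-j}\eps_j$ and that $\sigma_j=t_*\eps_j/(4\omega_j)$ decreases.
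Let
\[
X=\{x:\ \xi_1\ge0,\quad\xi_1\ge8^{-i}(\xi_2-\sigma_i\xi_3)\text{ for all }i\ge1\}.
\]
Since $\Theta(x)\ge\frac12\|x\|^2$ on $X$ and $\Theta(0)=0$, we have $x^*=0$.

The point $x'=(8^{-j-1}t_*\eps_j,\ t_*\eps_j,\ 4\omega_j)$ belongs to $X$.
Indeed, the right-hand side of constraint $i$ is nonpositive for $i\le j$ and at most $8^{-j-1}t_*\eps_j$ for $i>j$.
As $\|x'\|=O(\omega_j)$,
\[
\Theta_{\eps_j}(x')/\eps_j=\psi(t_*)+\tfrac18\,8^{-j}t_*+O(16^{-j}).
\]
Now let $x\in X$ with $\|x\|\le\omega_j$.
If $\xi_2\le t_*\eps_j/2$, then $\Theta_{\eps_j}(x)/\eps_j\ge\psi(t_*/2)>\psi(t_*)$.
Otherwise constraint $j$ gives $\xi_1\ge\frac14\,8^{-j}t_*\eps_j$, and hence
\[
\Theta_{\eps_j}(x)/\eps_j\ge\psi(t_*)+\tfrac14\,8^{-j}t_*.
\]
For large $j$, both lower bounds exceed the value at $x'$.
So the minimizer $x(\eps_j)$ has norm greater than $\omega_j$.
\end{proof}

In view of \eqref{prate}, part (b) also shows that regularity cannot be omitted from Theorem \ref{th:main}(d).
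The last example concerns the assumptions on the weights.

\begin{example}[Selection and Nonexistence]
Let $X_1=X_2=\R$, $M=C=1$, and $b=-l=x_1-x_2$, with
\[
\theta_\nu(x)=\tfrac12x_\nu^2+a_\nu|x_1-x_2|.
\]
For $a_1=a_2=2$, every point with $x_1=x_2\in[-2,2]$ is a Nash equilibrium.
By Theorem \ref{th:convex}(b), every smoothing function selects the origin.

For $a_1=2$ and $a_2=-1$, neither (P) nor (C) holds.
Every best response of the second leader satisfies $x_2\in\{-1,1\}$ and $x_2\ne x_1$, while the first leader answers such an $x_2$ with $x_1=x_2$.
So there is no equilibrium, a phenomenon known from \cite{PF}.
\end{example}

\section{Conclusion and Outlook}

For leaders with a common weight, smoothing the follower's response works for all positive definite matrices and all strictly feasible polyhedral constraints.
An equilibrium for one small parameter determines an exact equilibrium.
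The error is $o(\sqrt\eps)$ in general and $O(r(\eps))$ at regular points, and both bounds are sharp.
Uniqueness, S-stationarity, and the sufficiency of first order conditions hold for all leader data exactly on the cone $\cA$.

The constants $\eps_0$ and $K$ depend on the game, and our proof does not make them explicit.
For $a\notin\cA$, finding an equilibrium of NEP($\eps$) may require global optimization, since the point $\hat x$ obtained from a merely stationary point need not be an equilibrium.
Explicit constants, and rates for the nonlinear followers of \cite{HTF}, are natural next questions.

\end{document}
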